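\documentclass[11pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title[A Short Proof of the Structured IHT Error Bound]{A Short Proof of the Error Bound for Structured Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a sparse vector when a separate sparsity level is known on each of several disjoint index sets. Donato and Levinson bounded the error of structured iterative hard thresholding on each set in terms of restricted coherences. A short, self-contained proof of their theorem is given, with the same constants. The terms that couple the sets are shown to obey Pascal's rule, so that a single induction replaces the nested expansions of the original argument. Two examples explain the conventions under which the theorem holds.
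\end{abstract}

\maketitle

\section{Introduction}

An underdetermined linear system can often be solved stably once its solution is known to have few nonzero entries \cite{CRT,Donoho}. Iterative hard thresholding (IHT) is among the simplest methods for this task \cite{BD}. It alternates a gradient step with the removal of all but the largest entries.

In some problems one also knows how the nonzero entries are shared among several disjoint index sets. The structured IHT algorithm of Donato and Levinson \cite{DL} uses this knowledge by thresholding each set separately. Their main result \cite[Theorem 3.3]{DL} bounds the $\ell_1$ error on each set. The bound consists of the usual IHT estimate for that set alone, plus a sum of corrections caused by the other sets.

The proof in \cite{DL}, which is the only earlier one we know, starts from an inequality for one step of the algorithm. That inequality depends on a thresholding estimate imported from \cite[Appendix D]{WZPCX}. It is unrolled in time, and the result is substituted into itself repeatedly. This produces nested sums of every depth, over both times and index sets, which are treated once for the initial error and again for the noise.

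In this paper, we prove the theorem without unrolling anything. The main observation is that the corrections are Taylor terms of the ordinary IHT bound, regarded as a function of its rate. They therefore satisfy one recurrence of Pascal type, which covers the initial error and the noise together. The theorem then follows from an induction whose step is a single display. We also prove the one-step inequality in full, so no outside result is needed.

Several earlier works are closely related. The one-step inequality (Lemma \ref{lem:step} below) is inequality (21) of \cite{DL}. Our proof of it uses the known fact that an entry removed by thresholding is no larger than the $\ell_\infty$ error before thresholding. This fact appears in Maleki \cite[proof of Lemma 4.1]{Maleki}, Zeng, Lin and Xu \cite[Lemma 1]{ZLX}, and Wang et al.\ \cite[Lemma 3]{WZPCX}. Checking that a proposed bound is preserved by a monotone recursion is the standard comparison principle for difference inequalities. Our contribution is the recurrence that makes this check immediate. The algorithm is an instance of model-based IHT \cite{BCDH}. It was introduced independently, as IHT in levels, by Adcock, Brugiapaglia and King-Roskamp, who analyzed it through a restricted isometry property \cite{ABK1,ABK2}.

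Section \ref{sec:background} fixes notation and recalls the two algorithms. Section \ref{sec:analysis} states and proves the theorem, and then derives a bound for the whole vector. Section \ref{sec:examples} gives two examples concerning the hypotheses, and Section \ref{sec:discussion} closes with a discussion.

\section{Background and the Structured IHT Algorithm}
\label{sec:background}

The sensing matrix $A$ is a real or complex $M\times N$ matrix with columns $A_j$ and adjoint $A^*$. The restriction of a vector $x$ to an index set $S$ is written $x_S$. A vector is $k$-sparse if at most $k$ of its entries are nonzero. The entries of $v\in\mathbb{R}^L$ are written $v(n)$, and inequalities between such vectors are entrywise. A maximum over the empty set is $0$, and $0^0=1$.

\subsection{Iterative Hard Thresholding}
The aim is to recover a $k$-sparse vector $x^*$ from data $b$ satisfying
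\begin{equation}
\label{eq:model}
Ax^*=b+\epsilon \ ,
\end{equation}
where $\epsilon$ is noise. Let $H_k$ keep $k$ entries of largest modulus and replace the others by zero, with ties broken arbitrarily. The IHT iteration \cite{BD} is
\[
x^{(t+1)}=H_k\big(x^{(t)}+A^*(b-Ax^{(t)})\big) \ .
\]

\subsection{Structured IHT}
Let $S_1,\dots,S_L\subseteq\{1,\dots,N\}$ be disjoint sets with sparsity levels $k_n\le |S_n|$, and put $k=k_1+\dots+k_L$. Structured IHT is the iteration
\begin{equation}
\label{eq:siht}
z^{(t)}=x^{(t)}+A^*(b-Ax^{(t)}) \ , \qquad
x^{(t+1)}_{S_n}=H_{k_n}\big(z^{(t)}_{S_n}\big) \quad (1\le n\le L) \ .
\end{equation}
If some indices belong to none of the sets, then $x^*$ and all the $x^{(t)}$ are taken to be zero there. The starting vector $x^{(0)}$ is otherwise arbitrary, and need not be sparse.

\section{Analysis of the Algorithm}
\label{sec:analysis}

Suppose that $\|A_j\|_2=1$ for all $j$, and let $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$ be the coherence of $A$. When $r=3\mu k<1$, the iterates of ordinary IHT satisfy
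\begin{equation}
\label{eq:iht}
\|x^{(t)}-x^*\|_1\le r^t\|x^{(0)}-x^*\|_1+\frac{3k\|A^*\epsilon\|_\infty}{1-r} \ ;
\end{equation}
see \cite[Theorem 3]{WZPCX}. We quote this only as motivation, since it is the case $L=1$ of the theorem below. For several sets, the coherence is refined as in \cite{DL}.

\begin{definition}
\label{def:mu}
The restricted coherences of a matrix $A$ with unit columns are
\[
\mu_{S,S'}=\max\big\{|\langle A_i,A_j\rangle| : i\in S,\ j\in S',\ i\ne j\big\} \ , \qquad \mu_S=\mu_{S,S} \ .
\]
\end{definition}

\begin{theorem}[{Donato and Levinson \cite[Theorem 3.3]{DL}}]
\label{thm:main}
Let $A$ have unit columns, let $x^*$ satisfy \eqref{eq:model}, and suppose that $x^*_{S_n}$ is $k_n$-sparse for each $n$. Let $\{x^{(t)}\}$ be generated by \eqref{eq:siht}, and define
\begin{gather*}
\rho=\max_{n}3k_n\mu_{S_n} \ , \qquad \tilde\rho=\max_{m\ne n}3k_n\mu_{S_n,S_m} \ ,\\
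E_s(n)=\sum_{m_1\ne n}\sum_{m_2\ne m_1}\cdots\sum_{m_s\ne m_{s-1}}\|x^{(0)}_{S_{m_s}}-x^*_{S_{m_s}}\|_1 \ ,\\
K_s(n)=\sum_{m_1\ne n}\sum_{m_2\ne m_1}\cdots\sum_{m_s\ne m_{s-1}}3k_{m_s} \ .
\end{gather*}
If $\rho<1$, then for all $t\ge0$ and all $n$,
\begin{align}
\label{eq:main}
\|x^{(t)}_{S_n}-x^*_{S_n}\|_1\le{}&(3\mu_{S_n}k_n)^t\|x^{(0)}_{S_n}-x^*_{S_n}\|_1+\frac{3k_n}{1-3\mu_{S_n}k_n}\|[A^*\epsilon]_{S_n}\|_\infty\nonumber\\
&+\sum_{s=1}^t\left[\binom ts\tilde\rho^{s}\rho^{t-s}E_s(n)+\frac{\tilde\rho^{s}}{(1-\rho)^{s+1}}\|A^*\epsilon\|_\infty K_s(n)\right] .
\end{align}
If $A^*\epsilon=0$, then \eqref{eq:main} holds for every value of $\rho$, with the noise terms omitted.
\end{theorem}

No condition is placed on $\tilde\rho$. The condition $\rho<1$ for noisy data is implicit in \cite{DL}, and Section \ref{sec:examples} shows that it cannot be dropped. The proof needs one lemma, in which we write
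\[
e_t(n)=\|x^{(t)}_{S_n}-x^*_{S_n}\|_1 \ .
\]

\begin{lemma}
\label{lem:step}
In the setting of Theorem \ref{thm:main}, with no condition on $\rho$, for all $t\ge0$ and all $n$,
\[
e_{t+1}(n)\le 3k_n\delta \ , \qquad\text{where}\quad \delta=\sum_{m=1}^L\mu_{S_n,S_m}e_t(m)+\|[A^*\epsilon]_{S_n}\|_\infty \ .
\]
\end{lemma}

\begin{proof}
Put $z=z^{(t)}$, so that $z-x^*=(I-A^*A)(x^{(t)}-x^*)-A^*\epsilon$. The matrix $I-A^*A$ has zero diagonal, and its other entries have modulus $|\langle A_i,A_j\rangle|$. Hence $|z_i-x^*_i|\le\delta$ for all $i\in S_n$.

In particular, an index $i\in S_n$ with $|z_i|>\delta$ lies in the support of $x^*$. There are at most $k_n$ such indices, so $H_{k_n}$ keeps them all. A discarded index therefore contributes $|x_i^*|\le|z_i|+\delta\le2\delta$ to $e_{t+1}(n)$, and at most $k_n$ of these contributions are nonzero. Each of the $k_n$ kept indices contributes at most $\delta$. The total is at most $3k_n\delta$.
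\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define nonnegative $L\times L$ matrices $D,B$ and vectors $w\le\bar w$ by
\begin{align*}
(Dv)(n)&=3k_n\mu_{S_n}v(n) \ , & w(n)&=3k_n\|[A^*\epsilon]_{S_n}\|_\infty \ ,\\
(Bv)(n)&=\tilde\rho\sum_{m\ne n}v(m) \ , & \bar w(n)&=3k_n\|A^*\epsilon\|_\infty \ .
\end{align*}
Lemma \ref{lem:step} gives $e_{t+1}\le(D+B)e_t+w$. Since $(B^se_0)(n)=\tilde\rho^sE_s(n)$ and $(B^s\bar w)(n)=\tilde\rho^s\|A^*\epsilon\|_\infty K_s(n)$, the claim \eqref{eq:main} reads
\begin{equation}
\label{eq:claim}
e_t\le u_t+\sum_{s=1}^tc_{t,s} \ ,
\end{equation}
where
\[
u_t=D^te_0+(I-D)^{-1}w \ , \qquad
c_{t,s}=B^s\left[\binom ts\rho^{t-s}e_0+\frac{\bar w}{(1-\rho)^{s+1}}\right]\ge0 \ .
\]
Here $\binom ts\rho^{t-s}$ means $0$ for $s>t$, and the terms in $w$ and $\bar w$ are omitted if $A^*\epsilon=0$. These vectors satisfy
\begin{equation}
\label{eq:pascal}
u_{t+1}=Du_t+w \ , \qquad u_t\le c_{t,0} \ , \qquad c_{t+1,s}=\rho c_{t,s}+Bc_{t,s-1}\quad(s\ge1) \ .
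\end{equation}
The first relation is immediate, and the second holds because $3k_n\mu_{S_n}\le\rho$ and $w\le\bar w$. The third is Pascal's rule for the coefficient of $B^se_0$, and is $1=\rho+(1-\rho)$ for the coefficient of $B^s\bar w$.

For $t=0$, \eqref{eq:claim} says $e_0\le u_0$, which is clear. If \eqref{eq:claim} holds at $t$, then by \eqref{eq:pascal},
\begin{align*}
e_{t+1}&\le (Du_t+w)+\sum_{s=1}^tDc_{t,s}+B\Big(u_t+\sum_{s=1}^tc_{t,s}\Big)\\
&\le u_{t+1}+\sum_{s=1}^{t+1}\big(\rho c_{t,s}+Bc_{t,s-1}\big)
= u_{t+1}+\sum_{s=1}^{t+1}c_{t+1,s} \ ,
\end{align*}
where we used $Dc_{t,s}\le\rho c_{t,s}$ and added the term $\rho c_{t,t+1}\ge0$. This is \eqref{eq:claim} at $t+1$.
\end{proof}

The recurrence for $c_{t,s}$ has a simple origin. Write the ordinary IHT bound \eqref{eq:iht} in vector form, as a function of its rate:
\[
f_t(r)=r^te_0+\frac{\bar w}{1-r} \ .
\]
Then $c_{t,s}=B^sf_t^{(s)}(\rho)/s!$, which is the $s$th Taylor term of $f_t$ at $\rho$ with increment $B$. The recurrence is obtained by differentiating the identity $f_{t+1}(r)=rf_t(r)+\bar w$ a total of $s$ times.

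For completeness we also derive the bound for the whole vector. As remarked in \cite{DL}, it suffices to sum the one-step inequality over the sets. Summing before taking any maximum gives a rate at least as good as the one in \cite[Corollary 3.6]{DL}.

\begin{corollary}
\label{cor:global}
In the setting of Theorem \ref{thm:main}, let $q=\max_m\sum_{n=1}^L3k_n\mu_{S_n,S_m}$. Then $q\le\min\{\rho+(L-1)\tilde\rho,\,3\mu k\}$. If $q<1$, then for all $t\ge0$,
\begin{equation}
\label{eq:global}
\|x^{(t)}-x^*\|_1\le q^t\|x^{(0)}-x^*\|_1+\frac{3k\|A^*\epsilon\|_\infty}{1-q} \ .
\end{equation}
\end{corollary}

\begin{proof}
In the sum defining $q$, the term $n=m$ is at most $\rho$ and each other term is at most $\tilde\rho$. Also, the $n$th term is at most $3k_n\mu$. This gives both bounds on $q$. Summing Lemma \ref{lem:step} over $n$ yields
\[
\|x^{(t+1)}-x^*\|_1\le q\|x^{(t)}-x^*\|_1+3k\|A^*\epsilon\|_\infty \ .
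\]
The right side of \eqref{eq:global} satisfies this recursion with equality, and it bounds the error at $t=0$. Induction completes the proof.
\end{proof}

\section{Examples Concerning the Hypotheses}
\label{sec:examples}

Our statement makes explicit three conventions on which the proof in \cite{DL} also relies. One is the modulus in Definition \ref{def:mu}, which is absent from the printed definition in \cite{DL} but is used in inequality (20) there. We now show that the other two cannot be removed, and explain what the argument gives without them.

\subsection{Noisy Data with $\rho\ge1$}
The original proof uses $\rho<1$ when it sums geometric series in $\rho$. At $\rho=1$ the noise terms in \eqref{eq:main} are undefined, and for $\rho>1$ the inequality can fail. Take $A=\begin{bmatrix}1&1\end{bmatrix}$, $L=1$, $S_1=\{1,2\}$, $k_1=1$, $x^{(0)}=x^*=(1,0)$ and $\epsilon=1$. Then $\rho=3$, and the right side of \eqref{eq:main} equals $-3/2$.

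Our induction still gives a bound in this range if the geometric series are kept finite. Set
\[
u_t=D^te_0+\sum_{j=0}^{t-1}D^jw \ , \qquad f_t(r)=r^te_0+\sum_{j=0}^{t-1}r^j\bar w \ , \qquad c_{t,s}=\frac{B^sf_t^{(s)}(\rho)}{s!} \ .
\]
Then $u_0=e_0$, $c_{t,s}\ge0$ and $f_{t+1}(r)=rf_t(r)+\bar w$. The relations \eqref{eq:pascal} hold as before, so with these definitions \eqref{eq:claim} is true for all $\rho$ and all $\epsilon$.

\subsection{Indices Outside the Sets}
When the $S_n$ cover all indices, \eqref{eq:siht} is exactly the iteration of \cite{DL}. Otherwise, the operator printed in \cite{DL} leaves the remaining entries unthresholded, whereas the proof of Lemma 3.5 there assumes that they carry no error. The bound can fail if they are allowed to move. Take
\[
A=\begin{bmatrix}1&0&1\\0&1&0\end{bmatrix} , \qquad L=1 \ , \qquad S_1=\{1,2\} \ , \qquad k_1=1 \ ,
\]
with $x^*=(1,0,0)$, $x^{(0)}=0$ and $\epsilon=0$. Since $\mu_{S_1}=0$, the right side of \eqref{eq:main} vanishes for $t\ge1$. Leaving the third entry unthresholded gives $x^{(1)}=(1,0,1)$ and $x^{(2)}=0$, so the error on $S_1$ at $t=2$ is $1$.

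This is why such entries are held at zero in Section \ref{sec:background}. If one prefers to leave them free, they form one more set $S_{L+1}$ with $k_{L+1}=|S_{L+1}|$, and Theorem \ref{thm:main} applies to the resulting $L+1$ sets.

\section{Discussion and Future Works}
\label{sec:discussion}

We have proved the error bound of Donato and Levinson from a count of kept and discarded entries, Pascal's rule, and one induction. The proof evaluates no nested sums, sums no series, and imports no thresholding estimate.

The induction uses the algorithm only through Lemma \ref{lem:step}. It therefore applies to any iteration that satisfies a one-step inequality of the same form. A natural next question is whether such an inequality holds for overlapping index sets, or for a structured version of the nonlinear IHT algorithm studied in \cite{GLS}.

\end{document}
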